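# Efficient estimation of the growth rate of a supercritical stable CIR process, and of other branching processes with infinite variance, based on discrete time observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the growth rate of a supercritical branching process observed at integer times, when the offspring law is attracted to a stable law of index $\alpha\in(1,2]$. The setting covers the stable Cox–Ingersoll–Ross process with positive immigration, and Galton–Watson processes of span one with immigration of finite mean or without immigration. Along regular one-parameter submodels we find the limit experiment, which is mixed normal only for $\alpha=2$, and the exact local asymptotic minimax risk for quadratic loss. We construct an estimator which attains this risk without knowledge of $\alpha$ or of the offspring and immigration laws, together with asymptotically exact confidence intervals. The construction has one tuning sequence, which must grow slowly enough. A single choice serves all offspring laws with finite variance or with a Pareto tail up to a power of the logarithm. For $\alpha<2$ the limit law of the classical Harris estimator has infinite variance. The limit law of the efficient estimator has a tail of log-normal type, whose exponent we compute and show to be optimal.

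## 1 Introduction

The stable Cox–Ingersoll–Ross (CIR) process is the non-negative solution of

$$
dY_t=(a-bY_t)\,dt+\sigma\sqrt{Y_t}\,dW_t+\delta\,Y_{t-}^{1/\alpha}\,dL_t ,\qquad Y_0=y_0\ge 0. \tag{1.1}
$$

Here $a,\delta>0$, $\sigma\ge0$, $\alpha\in(1,2)$, $W$ is a Wiener process, and $L$ is an independent Lévy process with $\mathbb E e^{-\lambda L_1}=e^{\lambda^\alpha/\alpha}$, $\lambda\geq0$. We are concerned with the growth rate $b$ in the supercritical case $b<0$.

Barczy, Ben Alaya, Kebaier and Pap [2] treated this problem when the whole path on $[0,T]$ is observed, $\sigma>0$, and all other parameters are known. Their maximum likelihood estimator is asymptotically mixed normal at the rate $e^{-bT/2}$. It uses every jump of the path. They also noted that $-\log(Y_{t+1}/Y_t)$, which uses two observations, is strongly consistent. This leaves open how well $b$ can be estimated from $Y_0,Y_1,\dots,Y_n$, and whether the other parameters have to be known.

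Several related problems have been studied. Li and Ma [19] considered least squares estimators for (1.1) with $\sigma=0$ and $b>0$. Bayraktar and Clément [4, 5] considered high frequency observations. For supercritical continuous state branching processes with immigration (CBI processes), Huang, Ma and Zhu [14] and Barczy [1] analysed least squares estimators under second moment assumptions. Ben Alaya et al. [6] proved local asymptotic mixed normality (LAMN) for a supercritical CIR process whose jumps come only from immigration.

The sampled process is a branching process with immigration and with offspring mean $m=e^{-b}$. Our question is therefore an instance of the older problem of estimating an offspring mean from generation sizes. The standard answer is the estimator of Harris [11],

$$
m_n^{H}=\frac{Y_1+\dots+Y_n}{Y_0+\dots+Y_{n-1}} .
$$

In the classical models with finite variance it is asymptotically efficient, see Heyde [13] and Basawa and Scott [3]. For offspring laws attracted to a non-normal stable law, stable fluctuation limits go back to Heyde [12]. We know of no efficiency theory in this case.

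We develop such a theory here. Suppose that the total offspring of $y$ individuals fluctuates around $my$ on a scale $s(y)$, with an $\alpha$-stable limit $\xi$ of density $f$. Put $\varrho=m^{1/\alpha-1}$, let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, and define

$$
Z(t)=\prod_{j\ge1}\frac{f(\xi_j-t\varrho^j)}{f(\xi_j)},\qquad 
\zeta=\frac{\int tZ(t)\,dt}{\int Z(t)\,dt}.
$$

Errors are multiplied by $Y_n/s(Y_n)$ and are considered given $Y_n>0$. Under assumptions (A1) and (A2) of Section 2 we prove the following.

* In every regular one-parameter submodel (Definition 2.2), the likelihood ratios converge to a randomly rescaled copy of $Z$. No estimator has local asymptotic minimax quadratic risk below $\mathbb E\zeta^2$.
* An explicit estimator $\widehat m_n$ has the limit law $\zeta$, locally uniformly, and so attains the bound. It uses only the data and a tuning sequence, which has to satisfy the slow growth condition (6.2).
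* If $\alpha<2$, the Harris estimator has a stable limit law, with a tail of order $u^{-\alpha}$, whereas

$$
\log \mathbb P(|\zeta|>u)\sim-\frac{\alpha^2}{2(\alpha-1)\log m}\,\log^2u\qquad\text{as }u\to\infty. \tag{1.2}
$$

  No estimator has a better exponent in the local minimax sense.

As usual, the quadratic loss is truncated, and the truncation is removed after $n\to\infty$.

Formula (1.2) has a simple explanation. One exceptionally large family distorts $m_n^H$, but it affects only one of the ratios $Y_k/Y_{k-1}$. The earlier ratios are further measurements of $m$, with geometrically decreasing precision. An error of size $u$ is unavoidable only if about $\log u/\log(1/\varrho)$ consecutive generations each contain an exceptional family.

Some of our ideas come from elsewhere. Limit likelihood ratios of product form, and the question of adaptation in them, appear for explosive autoregressions in Koul and Pflug [17]. Our estimator is of the type introduced by Pitman [21], and the lower bound uses flat priors as in Ibragimov and Has'minskii [15]. Summing one-step total variation distances along a growing path is the method of Lockhart [20], see also Braunsteins et al. [8]. The recursions of Section 3 are a variant of the convolution method for rates in limit theorems.

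The plan is as follows. Section 2 introduces the model. Section 3 shows that a small change of the offspring law acts on the transition kernel as a translation. Section 4 analyses the experiment with likelihood ratio $Z$ and proves (1.2). Section 5 contains the convergence of the likelihood ratios and the lower bound, and Section 6 the efficient estimator. Section 7 verifies the assumptions for a class of CBI processes which includes (1.1). The facts about stable laws that we use are collected in an Appendix.

What is new, to our knowledge, is the limit experiment for branching processes with infinite variance, the exact bound, its attainment with unknown offspring law, and the inefficiency of the Harris estimator. For (1.1) with $b<0$, the optimal rate from discrete data is $e^{-(1-1/\alpha)bn}$, and knowledge of $a,\sigma,\delta,\alpha$ brings no asymptotic gain. The cases $b\ge0$ are not treated here.

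## 2 Preliminaries

We write $x^\pm=\max(\pm x,0)$. For a finite signed measure, $\|\cdot\|$ is the total mass of its variation, so this norm is submultiplicative under convolution. For a law $\kappa$ on $\mathbb R_+$ put $\bar\kappa(x)=\kappa((x,\infty))$, and let $d_W(\kappa,\kappa')=\int_0^\infty|\bar\kappa-\bar\kappa'|\,dx$ be the Wasserstein distance. The letters $c,C$ denote positive constants which may change from line to line.

For $\alpha\in(1,2]$, let $\xi,\xi_1,\xi_2,\dots$ be independent with $\mathbb Ee^{-\lambda\xi}=e^{\lambda^\alpha}$, $\lambda\ge0$. Their density is $f=f_\alpha$, and $\boldsymbol\xi=(\xi_j)_{j\ge1}$. For $\alpha=2$ their law is $\mathcal N(0,2)$.

The state space $E$ is $\mathbb Z_+$ (the *lattice case*) or $\mathbb R_+$ (the *continuous case*). Let $\mu$ and $\nu$ be laws on $E$, the offspring law and the immigration law. In the continuous case $\mu$ is infinitely divisible. We observe the Markov chain $(Y_k)$ with $Y_0=y_0$ and transition kernel

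$$
Q(y)=\mu^{*y}*\nu,\qquad y\in E. \tag{2.1}
$$

The lattice case is the Galton–Watson process with immigration. Unless stated otherwise, we assume the following.

**(A1)** The law $\mu$ has mean $m\in(1,\infty)$ and $\nu$ has finite mean. For some $\alpha\in(1,2]$ and $s(y)=y^{1/\alpha}\ell(y)$ with $\ell$ slowly varying, $(S_y-my)/s(y)\xrightarrow{\mathcal D}\xi$ as $y\to\infty$, where $S_y$ has law $\mu^{*y}$.

**(A2)** In the lattice case, $\mu$ has maximal span one, and $y_0\ge1$ or $\nu(\{0\})<1$. In the continuous case, $\mu$ has a non-zero absolutely continuous part and $\nu$ has unbounded support.

The convergence in (A1) says that $\mu$ is in a stable domain of attraction of index $\alpha$. For $\alpha<2$ it means that $\bar\mu$ is regularly varying with index $-\alpha$. Put

$$
\gamma(y)=y/s(y),\qquad \varrho=m^{1/\alpha-1}\in(0,1).
$$

Passing to an asymptotically equivalent function [7, Section 1.8], we may suppose that $s$ is continuous and positive on $\mathbb R_+$ and that $s$ and $\gamma$ are non-decreasing. In particular, $s(2y)\le2s(y)$.

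**2.1 Lemma.** *Let $X(y)$ have the law of $(Y_1-my)/s(y)$ given $Y_0=y$.*

*(i) The family $(X(y))_{y\in E}$ is uniformly integrable, $\sup_y\mathbb Ee^{-X(y)}<\infty$, and $X(y)\xrightarrow{\mathcal D}\xi$ as $y\to\infty$.*

*(ii) The sequence $m^{-k}Y_k$ converges almost surely to a finite limit $V$, and $\mathbb P(V>0)>0$. Almost surely on $\{V=0\}$ we have $Y_k=0$ for all large $k$. In particular, $V>0$ almost surely if $\nu(\{0\})<1$.*

**Proof.** (i) The convergence follows from (A1). The quantity $u=(x-m)/s(y)$ is bounded below for $x,y\ge0$. Hence

$$
\log\mathbb Ee^{-X(y)}\le y\int(e^{-u}-1+u)\,\mu(dx)\le Cy\int(u^2\wedge|u|)\,\mu(dx),
$$

which is bounded by Theorem A.2. So the negative parts $X(y)^-$ are uniformly integrable. Since $\mathbb EX(y)\to0=\mathbb E\xi$, we get $\mathbb E|X(y)|\to\mathbb E|\xi|$. This gives uniform integrability as $y\to\infty$. For bounded $y$ it follows by stochastic domination.

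(ii) Take $\theta\in(1/\alpha,1)$. We have $s(y)\le C(1+y)^\theta$ and $\mathbb E_yY_k\le Cm^k(1+y)$. By (i) and Jensen's inequality,

$$
\mathbb E_y\sum_{k\ge1}\bigl|m^{-k}Y_k-m^{1-k}Y_{k-1}\bigr|\le C\sum_{k\ge1}m^{-k}\,\mathbb E_ys(Y_{k-1})\le C(1+y)^\theta. \tag{2.2}
$$

Thus $V$ exists, and $\mathbb P_y(V=0)\le C(1+y)^\theta/y\to0$ as $y\to\infty$. By the strong Markov property, $V>0$ almost surely on $\{\sup_kY_k=\infty\}$.

In the continuous case this event is almost sure, because $\nu$ has unbounded support. In the lattice case $\mu([2,\infty))>0$. So from any state in $[1,M]$ the chain exceeds $M$ within $M$ steps with probability bounded away from zero. Consequently a bounded path is eventually zero, almost surely. Moreover, every level is exceeded with positive probability, which gives $\mathbb P(V>0)>0$. $\Box$

Lower bounds will be proved in one-parameter families, where everything except the offspring mean is known.

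**2.2 Definition.** A family $(\mu_\varepsilon,\nu_\varepsilon)_{|\varepsilon|<\varepsilon_0}$ of models of the form (2.1) on $E$, with kernels $Q_\varepsilon$ and $(\mu_0,\nu_0)=(\mu,\nu)$, is a *regular submodel* if the following hold.

**(R1)** The mean of $\mu_\varepsilon$ is $m+\varepsilon$, and the means of $\nu_\varepsilon$ are bounded. If $\nu(\{0\})=1$, then $\nu_\varepsilon=\nu$.

**(R2)** As $\varepsilon\to0$, $\|\mu_\varepsilon-\mu\|\to0$ and $\|Q_\varepsilon(y)-Q(y)\|\to0$ for each $y\in E$.

**(R3)** We have $d_W(\mu_\varepsilon,\mu)=O(|\varepsilon|)$ and $\lim_{A\to\infty}\limsup_{\varepsilon\to0}|\varepsilon|^{-1}\int_A^\infty|\bar\mu_\varepsilon-\bar\mu|\,dx=0$.

**2.3 Example.** In the lattice case keep $\nu$ fixed. Let $\mu_\varepsilon$ have mean $m+\varepsilon$ and be differentiable at $\varepsilon=0$ in the norm $\sum_k(1+k)|\kappa(\{k\})|$. This is a regular submodel, since

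$$
\int_A^\infty|\bar\mu_\varepsilon-\bar\mu|\,dx\le\sum_{k>A}k\,|\mu_\varepsilon(\{k\})-\mu(\{k\})| .
$$

Such a family passes through every $\mu$: move mass between two of its atoms. For (1.1), varying $b$ gives a regular submodel, see Section 7.

## 3 Total variation estimates for the transition kernel

Let $G(y,t)$ be the law of $my+s(y)(\xi+t)$, rounded down to an integer in the lattice case. By Theorem A.2,

$$
\|\mu^{*z}-G(z,0)\|\to0\qquad\text{as } z\to\infty,\ z\in\mathbb N. \tag{3.1}
$$

A translation by $x\in E$ changes $G(y,t)$ by at most $\|f'\|_{L^1}\,x/s(y)$ in norm. Using an optimal coupling, we obtain for all laws $\kappa,\kappa'$ on $E$

$$
\|G(y,t)*(\kappa-\kappa')\|\le C\,d_W(\kappa,\kappa')/s(y). \tag{3.2}
$$

There is no rate in (3.1). Nevertheless, the convolution powers of $\mu$ inherit the bound (3.2).

**3.1 Lemma.** *There is a constant $C$ such that, for all $z\in\mathbb N$ and all laws $\kappa,\kappa'$ on $E$,*

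$$
\|\mu^{*z}*(\kappa-\kappa')\|\le C\Bigl(\frac{d_W(\kappa,\kappa')}{s(z)}+\frac1z\Bigr).
$$

**Proof.** Denote the left hand side by $\omega(z)$. It is non-increasing in $z$ and at most $2$. Choose $z_0$ such that the norm in (3.1) is at most $1/4$ for $z\ge z_0$. Replacing one factor $\mu^{*z}$ in $\mu^{*2z}$ by $G(z,0)$ gives

$$
\omega(2z)\le C_0\,d_W(\kappa,\kappa')/s(z)+\tfrac14\omega(z),\qquad z\ge z_0,
$$

where $C_0$ is the constant in (3.2). Since $s(2z)\le2s(z)$, induction proves the claim for $z=2^iz_0$, with the constant $\max(4C_0,2z_0)$. Monotonicity extends it to all $z$. $\Box$

**3.2 Proposition.** *In a regular submodel the following hold.*

*(i) For all sufficiently small $|\varepsilon|$ and all $y\ge1$,*

$$
\|Q_\varepsilon(y)-Q(y)\|\le C\bigl(|\varepsilon|\gamma(y)+1/s(y)\bigr).
$$

*(ii) If $y_n\to\infty$ and $\varepsilon_n\gamma(y_n)\to t\in\mathbb R$, then $\|Q_{\varepsilon_n}(y_n)-G(y_n,t)\|\to0$.*

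**Proof.** (i) Put $D_z=\mu_\varepsilon^{*z}-\mu^{*z}$ for $z\in\mathbb N$. For $z\ge2$ let $z_1=\lfloor z/2\rfloor$ and $z_2=z-z_1$. Then

$$
D_z=D_{z_1}*D_{z_2}+\mu^{*z_1}*D_{z_2}+\mu^{*z_2}*D_{z_1}.
$$

By (R3), $d_W(\mu_\varepsilon^{*z},\mu^{*z})\le Cz|\varepsilon|$. So Lemma 3.1 yields a constant $C_1$ with

$$
\|D_z\|\le\|D_{z_1}\|\,\|D_{z_2}\|+g(z),\qquad g(z):=C_1\bigl(|\varepsilon|\gamma(z)+1/z\bigr).
$$

Note that $g(z_i)\le3g(z)$.

We claim that, for small $|\varepsilon|$, $\|D_z\|\le2g(z)$ whenever $C_1|\varepsilon|\gamma(z)\le1/72$. For $z\le 72C_1+1$ this follows from (R2). For larger $z$ in the stated range we have $g(z)\le1/36$, and induction gives $\|D_z\|\le36g(z)^2+g(z)\le2g(z)$. Outside that range we use $\|D_z\|\le2$. Altogether,

$$
\|\mu_\varepsilon^{*z}-\mu^{*z}\|\le C\bigl(|\varepsilon|\gamma(z)+1/z\bigr),\qquad z\in\mathbb N. \tag{3.3}
$$

Now $Q_\varepsilon(y)=\mu_\varepsilon^{*\lfloor y\rfloor}*\kappa_{\varepsilon,y}$, where the means of the laws $\kappa_{\varepsilon,y}$ are bounded. Hence $d_W(\kappa_{\varepsilon,y},\kappa_{0,y})\le C$, and (i) follows from (3.3) and Lemma 3.1.

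(ii) Let $\varphi_\varepsilon$ be the characteristic function of $\mu_\varepsilon$. By (R1) and (R3), as $(\theta,\varepsilon)\to(0,0)$,

$$
\varphi_\varepsilon(\theta)-\varphi_0(\theta)=i\theta\int_0^\infty e^{i\theta x}(\bar\mu_\varepsilon-\bar\mu)(x)\,dx=i\theta\varepsilon\,(1+o(1)). \tag{3.4}
$$

Fix $\eta\in(0,1)$, put $z_n=\lfloor\eta y_n\rfloor$, and write $Q_{\varepsilon_n}(y_n)=\mu_{\varepsilon_n}^{*z_n}*\kappa_n$ with $\kappa_n=Q_{\varepsilon_n}(y_n-z_n)$. By (A1) and (3.4), the law $\kappa_n$, centred at $m(y_n-z_n)$ and scaled by $s(y_n)$, converges weakly to the law of $(1-\eta)^{1/\alpha}\xi+(1-\eta)t$. Also $s(z_n)/s(y_n)\to\eta^{1/\alpha}$. Lemma A.3 and the stability of $\xi$ give

$$
\|G(z_n,0)*\kappa_n-G(y_n,(1-\eta)t)\|\to0 .
$$

In the lattice case the lemma is applied before rounding, which commutes with adding an integer.

By (3.1) and (3.3), $\limsup_n\|\mu_{\varepsilon_n}^{*z_n}-G(z_n,0)\|\le C|t|\eta^{1-1/\alpha}$. Therefore

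$$
\limsup_{n\to\infty}\|Q_{\varepsilon_n}(y_n)-G(y_n,t)\|\le C|t|(\eta^{1-1/\alpha}+\eta).
$$

Let $\eta\downarrow0$. $\Box$

## 4 The stable shift experiment

Put $\boldsymbol\varrho=(\varrho^j)_{j\ge1}$, and let $\mathbf P_t$ be the law of $\boldsymbol\xi+t\boldsymbol\varrho$. Call a real sequence $x$ *$A$-moderate* if

$$
|x_j|\le Aj^2\quad\text{and}\quad x_j^-\le A\log(j+1)\qquad\text{for all } j,
$$

and *moderate* if this holds for some $A$. By the Borel–Cantelli lemma, $\boldsymbol\xi$ is moderate almost surely. For moderate $x$ define

$$
Z_x(t)=\prod_{j\ge1}\frac{f(x_j-t\varrho^j)}{f(x_j)},\qquad t\in\mathbb R.
$$

**4.1 Lemma.** *The function $Z_x$ is well defined, positive and continuous, and $Z_x(t)=O(|t|^{-4})$ as $|t|\to\infty$.*

*Further, let $K_n\to\infty$, $\varrho_n\to\varrho$ and $\alpha_n\to\alpha$, with $\alpha_n=2$ for large $n$ if $\alpha=2$. Let $(x_{n,j})_{j\le K_n}$ be $A$-moderate with $A$ fixed. Suppose that $x_{n,j}\to x_j$ for each $j$ and that $\max_{j\le K_n}|\varrho_{n,j}\varrho_n^{-j}-1|\to0$. Then*

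$$
Z_n(t):=\prod_{j\le K_n}\frac{f_{\alpha_n}(x_{n,j}-t\varrho_{n,j})}{f_{\alpha_n}(x_{n,j})}
\quad\text{satisfies}\quad \int(1+|t|)\,|Z_n(t)-Z_x(t)|\,dt\to0 .
$$

**Proof.** If $\alpha=2$, then $\log Z_n(t)=\frac t2\sum_j\varrho_{n,j}x_{n,j}-\frac{t^2}4\sum_j\varrho_{n,j}^2$, and all claims are clear.

Let $\alpha<2$ and let $n$ be large. By (A.1), whenever $|t|\varrho_n^j\le1$, the logarithm of the $j$-th factor is at most

$$
C|t|\varrho_n^j\log^q(j+2) \tag{4.1}
$$

in absolute value. The same bound holds for $Z_x$. So the series for $\log Z_x$ converges locally uniformly, and $Z_n\to Z_x$ locally uniformly. It remains to prove that $Z_n(t)\le|t|^{-4}$ for all large $|t|$, uniformly in large $n$.

Put $J=\lfloor\log|t|/\log(1/\varrho_n)\rfloor$. By (4.1), the factors with $j>J$ contribute at most $C\log^q(J+2)$ to $\log Z_n(t)$ in total. By (A.1), each factor with $j\le J$ contributes at most $C\log^q(J+2)$. If $j\le J/2$, then $|t|\varrho_n^j\ge|t|^{1/2}$ while $|x_{n,j}|\le AJ^2$, and this bound improves by $\frac12\log|t|$. With $N=J\wedge K_n$ we obtain

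$$
\log Z_n(t)\le C(N+1)\log^q(J+2)-\tfrac12\lfloor N/2\rfloor\log|t| .
$$

Since $\log^q(J+2)=o(\log|t|)$, this is at most $-4\log|t|$ when $|t|$ and $K_n$ are large. $\Box$

As $f>0$ and $\sum_j\|f(\cdot-t\varrho^j)-f\|_{L^1}<\infty$, Kakutani's theorem gives $\mathbf P_t(dx)=Z_x(t)\,\mathbf P_0(dx)$. Define

$$
I(x)=\int Z_x(t)\,dt,\qquad \Pi_x(dt)=\frac{Z_x(t)}{I(x)}\,dt,\qquad \zeta(x)=\int t\,\Pi_x(dt),\qquad \zeta=\zeta(\boldsymbol\xi).
$$

The law of $\zeta$ depends only on $(\alpha,m)$. For $\alpha=2$ it is $\mathcal N(0,2(m-1))$. From

$$
Z_{x+t\boldsymbol\varrho}(u)=Z_x(u-t)/Z_x(-t) \tag{4.2}
$$

we see that $\Pi_{x+t\boldsymbol\varrho}$ is $\Pi_x$ translated by $t$, and that $\zeta(x+t\boldsymbol\varrho)=\zeta(x)+t$.

By a *loss* we mean a bounded, continuous, even function $w\ge0$ which is non-decreasing on $\mathbb R_+$. Put

$$
B_w(H)=\inf_T\frac1{2H}\int_{-H}^H\mathbf E_t\,w(T-t)\,dt,\qquad 
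\mathcal R(w)=\mathbb E\inf_{u\in\mathbb R}\int w(u-t)\,\Pi_{\boldsymbol\xi}(dt),
$$

where $T$ runs through all measurable functions of the observed sequence.

**4.2 Proposition.** *(i) For measurable $g\ge0$ we have $\mathbb E\int g(\boldsymbol\xi-t\boldsymbol\varrho)\,\Pi_{\boldsymbol\xi}(dt)=\mathbb Eg(\boldsymbol\xi)$.*

*(ii) The variable $\Pi_{\boldsymbol\xi}((-\infty,0])$ is uniformly distributed on $(0,1)$.*

*(iii) For every loss $w$, $B_w(H)\to\mathcal R(w)$ as $H\to\infty$. Moreover, $\mathcal R(t^2\wedge M)\to\mathbb E\zeta^2$ as $M\to\infty$.*

**Proof.** (i) By a change of measure and (4.2), the left hand side equals

$$
\int\mathbb E\,\frac{g(\boldsymbol\xi)}{I(\boldsymbol\xi+t\boldsymbol\varrho)}\,dt=\int\mathbb E\,\frac{g(\boldsymbol\xi)Z_{\boldsymbol\xi}(-t)}{I(\boldsymbol\xi)}\,dt=\mathbb Eg(\boldsymbol\xi).
$$

(ii) Apply (i) to functions of $\Pi_x((-\infty,0])$. We have $\Pi_{x-t\boldsymbol\varrho}((-\infty,0])=\Pi_x((-\infty,t])$, and this is uniformly distributed when $t$ has law $\Pi_x$.

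(iii) The Bayes risk is the expected minimal posterior loss. By (4.2) this reads

$$
B_w(H)=\frac1{2H}\int_{-H}^H\mathbb E\inf_u\int w(u-v)\,\Pi_{\boldsymbol\xi}\bigl(dv\bigm|[-H-t,H-t]\bigr)\,dt .
$$

The conditional law tends to $\Pi_{\boldsymbol\xi}$ in total variation as $H-|t|\to\infty$. Bounded convergence gives the first claim.

The functions $u\mapsto\int((u-t)^2\wedge M)\,\Pi_x(dt)$ are continuous on the compact space $[-\infty,\infty]$ and increase with $M$. So their infima increase to the infimum of their limit, which is the variance of $\Pi_x$. By (i) with $g=\zeta(\cdot)^2$, the mean of this variance is $\mathbb E\zeta^2$. $\Box$

**4.3 Theorem.** *Let $\alpha<2$ and $\beta=\dfrac{\alpha^2}{2(\alpha-1)\log m}$. For $u>0$ let $w_u$ be a loss with $\mathbb 1_{\{|t|\ge2u\}}\le w_u(t)\le\mathbb 1_{\{|t|>u\}}$. Then*

$$
\log\mathbb P(|\zeta|>u)\sim\log\mathcal R(w_u)\sim-\beta\log^2u\qquad\text{as }u\to\infty .
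$$

*In particular, all moments of $\zeta$ are finite.*

**Proof.** Note that $\beta=\alpha/(2\log(1/\varrho))$, so that

$$
\alpha\sum_{j\ge1}\log^+(u\varrho^j)\sim\beta\log^2u. \tag{4.3}
$$

The estimator $\zeta(\cdot)$ has constant risk. Hence $\mathcal R(w_u)\le\mathbb P(|\zeta|>u)$, by Proposition 4.2 (iii). We bound the first quantity from below and the second from above.

*Lower bound.* For any estimator, the risks at $t$ and at $t+4u$ add up to at least the total mass of $\mathbf P_0\wedge\mathbf P_{4u}$. Averaging over $t$, and comparing the two product measures factor by factor, we get

$$
\mathcal R(w_u)\ge\frac12\prod_{j\ge1}\chi(4u\varrho^j),\qquad \chi(v):=\int f(x)\wedge f(x-v)\,dx .
$$

By Theorem A.1, $\chi(v)\ge cv^{-\alpha}$ for $v\ge1$ and $\chi(v)\ge e^{-Cv}$ for $0\le v\le1$. Now (4.3) gives $\mathcal R(w_u)\ge\exp\{-(\beta+o(1))\log^2u\}$.

*Upper bound.* Consider $T(x)=\inf_{j\ge1}\varrho^{-j}(x_j+j)$, and write $T=T(\boldsymbol\xi)$. For large $u$, every $j$ with $u\varrho^j\ge\log^2u$ satisfies $u\varrho^j\ge2j$. Hence

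$$
\mathbb P(T>u)\le\prod_{j:\,u\varrho^j\ge\log^2u}C(u\varrho^j)^{-\alpha}=\exp\{-(\beta+o(1))\log^2u\}.
$$

Chernoff's bound gives $\mathbb P(\xi<-v)\le\exp\{-cv^{\alpha'}\}$ with $\alpha'=\alpha/(\alpha-1)>2$. Since $j+u\varrho^j\ge\max(j,c\log u)$,

$$
\mathbb P(T<-u)\le\sum_{j\ge1}\mathbb P(\xi<-j-u\varrho^j)\le C\exp\{-c\log^{\alpha'}u\}.
$$

Integrating these bounds, we find $\mathbb E|T|^p\le\exp\{(1+o(1))p^2/(4\beta)\}$ as $p\to\infty$.

We have $T(x-t\boldsymbol\varrho)=T(x)-t$. So Jensen's inequality and Proposition 4.2 (i) give, for $p\geq1$,

$$
\mathbb E|T-\zeta|^p\le\mathbb E\int|T-t|^p\,\Pi_{\boldsymbol\xi}(dt)=\mathbb E|T|^p .
$$

Thus $\mathbb E|\zeta|^p\le2^p\,\mathbb E|T|^p$. Markov's inequality with $p=2\beta\log u$ completes the proof. $\Box$

## 5 Asymptotic behavior of the likelihood ratio and the minimax bound

Fix a regular submodel. Put $r_n=\gamma(m^n)$ and $\Lambda=V^{1-1/\alpha}$, and take $\boldsymbol\xi$ independent of the chain. Let $\mathbb P_{n,h}$ be the law of $(Y_0,\dots,Y_n)$ for $\varepsilon=h/r_n$. The residuals, numbered backwards in time, are

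$$
X_{n,j}=\frac{Y_{n-j+1}-mY_{n-j}}{s(Y_{n-j})},\qquad j=1,\dots,n.
$$

We compare $\mathbb P_{n,h}$ with a law $\mathbb P^J_{n,h}$ in which $h$ acts only on the last $J$ steps. Let $N=n-J$. Generate $Y_0,\dots,Y_N$ with the kernel $Q$, and put $\Lambda_n=(m^{-N}Y_N)^{1-1/\alpha}$. If $Y_N=0$, the remaining values are $0$. Otherwise set

$$
Y_{n-j+1}=\bigl(mY_{n-j}+s(Y_{n-j})(\xi_j+h\Lambda_n\varrho^j)\bigr)^+,\qquad j=J,\dots,1, \tag{5.1}
$$

rounding down in the lattice case.

**5.1 Proposition.** *For every $H>0$,*

$$
\lim_{J\to\infty}\limsup_{n\to\infty}\sup_{|h|\le H}\|\mathbb P_{n,h}-\mathbb P^J_{n,h}\|=0 .
$$

**Proof.** Consider two Markov chains with the same starting point. Let $d_k$ be the distance between their $k$-th transition laws, evaluated along the path of one of the chains. For every $\eta>0$, the distance between the laws of the paths is at most

$$
\eta+2\,\mathbb P\Bigl(\sum_kd_k>\eta\Bigr). \tag{5.2}
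$$

Indeed, couple the steps maximally while the chains agree, and stop before the first step at which the partial sum of the $d_k$ would exceed $\eta$.

It suffices to treat a sequence $h_n\to h$ in $[-H,H]$. Put $\varepsilon_n=h_n/r_n$.

For the first $N$ steps, let $d_k=\|Q_{\varepsilon_n}(Y_k)-Q(Y_k)\|$ along the unperturbed chain. By (R2), each $d_k$ tends to $0$. On $\{V=0\}$ the terms vanish from some index on, by Lemma 2.1 and (R1). On $\{V>0\}$ we have $\sum_k1/s(Y_k)<\infty$, $\gamma(Y_k)/\gamma(Y_{k+1})\to\varrho$ and $\gamma(Y_N)/r_n\to\Lambda\varrho^J$. So Proposition 3.2 (i) gives

$$
\limsup_{n\to\infty}\sum_{k<N}d_k\le CH\Lambda\varrho^J\qquad\text{almost surely.}
$$

By (5.2), the distance between the two laws of $(Y_0,\dots,Y_N)$ vanishes as $n\to\infty$ and then $J\to\infty$.

For the last $J$ steps, condition on values of $Y_N$ with $m^{-N}Y_N\to v>0$. Under (5.1), $m^{j-n}Y_{n-j}\to v$ for $j\le J$, and hence $\varepsilon_n\gamma(Y_{n-j})\to hv^{1-1/\alpha}\varrho^j$. By Proposition 3.2 (ii), each of the $J$ one-step distances tends to $0$, and (5.2) applies. If $\mathbb P(V=0)>0$, there is no immigration. On $\{V=0\}$ we then have $Y_N=0$ for large $n$, and both chains stay at $0$. Dominated convergence finishes the proof. $\Box$

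**5.2 Theorem.** *Assume (A1) and (A2), and consider a regular submodel.*

*(i) Under $\mathbb P_{n,0}$, in the sense of finite dimensional distributions,*

$$
\Bigl(\frac{d\mathbb P_{n,h}}{d\mathbb P_{n,0}}\Bigr)_{h\in\mathbb R}\xrightarrow{\mathcal D}\bigl(Z_{\boldsymbol\xi}(h\Lambda)\bigr)_{h\in\mathbb R}.
$$

*(ii) If $h_n\to h$, then $\mathbb P_{n,h_n}$ is contiguous to $\mathbb P_{n,0}$, and $\mathbb P_{n,h_n}(Y_n>0)\to\mathbb P(V>0)$. Under $\mathbb P_{n,h_n}(\,\cdot\mid Y_n>0)$, the finite dimensional laws of $(\gamma(Y_n)/r_n,(X_{n,j})_j)$ converge to those of $(\Lambda,\boldsymbol\xi+h\Lambda\boldsymbol\varrho)$ given $V>0$.*

*(iii) The limit log-likelihood ratio is almost surely quadratic in $h$ if and only if $\alpha=2$. In particular, LAMN at the rate $r_n$ fails for $\alpha<2$.*

**Proof.** Under $\mathbb P^J_{n,h}$, uniformly for bounded $h$, the events $\{Y_n>0\}$ and $\{Y_N>0\}$ agree with probability tending to one. On them,

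$$
\frac{\gamma(Y_n)}{r_n\Lambda_n}\xrightarrow{\mathbb P}1,\qquad X_{n,j}-\xi_j-h\Lambda_n\varrho^j\xrightarrow{\mathbb P}0,\quad j\le J. \tag{5.3}
$$

The density $f$ is positive and continuous, and the rounding cells have rescaled length $1/s(Y_{n-j})\to0$. Hence, under $\mathbb P^J_{n,0}$,

$$
\frac{d\mathbb P^J_{n,h_n}}{d\mathbb P^J_{n,0}}=\prod_{j\le J}\frac{f(\xi_j-h\Lambda_n\varrho^j)}{f(\xi_j)}+o_{\mathbb P}(1).
$$

Also $\Lambda_n\to\Lambda$. Likelihood ratios depend continuously, in probability, on the pair of measures in total variation. Therefore Proposition 5.1 gives (i), also along $h_n\to h$, and the convergences in (ii). The limit ratio has mean one, so contiguity follows from Le Cam's first lemma.

For $\alpha=2$, part (iii) was seen in the proof of Lemma 4.1. Let $\alpha<2$ and suppose that $\log Z_{\boldsymbol\xi}$ is almost surely a polynomial. Replace $\xi_1$ by an independent copy $\xi_1'$ and subtract. Then $\log f(\xi_1-t\varrho)-\log f(\xi_1'-t\varrho)$ is a polynomial in $t$. It tends to $0$ as $t\to-\infty$, because $f$ has a power tail. So it vanishes identically and $f$ is periodic, which is absurd. $\Box$

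For a sequence $T=(T_n)$ of estimators based on $Y_0,\dots,Y_n$, define the local asymptotic risk

$$
\mathcal R(T,w)=\lim_{H\to\infty}\liminf_{n\to\infty}\sup_{|h|\le H}\mathbb E_{n,h}\Bigl[w\bigl(\gamma(Y_n)(T_n-m-h/r_n)\bigr)\Bigm|Y_n>0\Bigr].
$$

**5.3 Theorem.** *Assume (A1) and (A2), and consider a regular submodel. Then $\mathcal R(T,w)\ge\mathcal R(w)$ for every $T$ and every loss $w$. In particular,*

$$
\lim_{M\to\infty}\mathcal R(T,t^2\wedge M)\ge\mathbb E\zeta^2. \tag{5.4}
$$

*If $\alpha<2$, then also*

$$
\inf_T\mathcal R\bigl(T,\mathbb 1_{\{|t|>u\}}\bigr)\ge\exp\{-(\beta+o(1))\log^2u\}\qquad\text{as }u\to\infty. \tag{5.5}
$$

**Proof.** A loss satisfies $\sup_t|w(\theta t)-w(t)|\to0$ as $\theta\to1$. So by Proposition 5.1 and (5.3), the expected loss on $\{Y_n>0\}$ equals

$$
\mathbb E^J_{n,h}\bigl[w\bigl(\Lambda_nr_n(T_n-m)-h\Lambda_n\bigr);\,Y_N>0\bigr], \tag{5.6}
$$

up to an error which vanishes, uniformly in $|h|\le H$, as $n\to\infty$ and then $J\to\infty$.

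Under $\mathbb P^J_{n,h}$ the law of $Y_0,\dots,Y_N$ does not depend on $h$. Given these variables, $\Lambda_nr_n(T_n-m)$ is a fixed function of $\boldsymbol\xi+t\boldsymbol\varrho$, where $t=h\Lambda_n$. Hence the average of (5.6) over $h\in[-H,H]$ is at least $\mathbb E[B_w(H\Lambda_n);Y_N>0]$.

By Fatou's lemma, the lower limit of this expectation is at least $\mathbb E[\inf_{H'\ge H\Lambda/2}B_w(H');V>0]$. By Proposition 4.2 (iii), the latter tends to $\mathcal R(w)\,\mathbb P(V>0)$ as $H\to\infty$. Dividing by $\mathbb P_{n,h}(Y_n>0)\to\mathbb P(V>0)$ gives the first claim. The other two follow from Proposition 4.2 (iii) and Theorem 4.3. $\Box$

## 6 Asymptotic behavior of the efficient estimator

Let $K=K_n$ be an integer with $3\le K\le n$. The estimator uses the last $K+1$ observations. Put

$$
e_j=Y_{n-j+1}-\frac{Y_n}{Y_{n-1}}\,Y_{n-j},\qquad \widetilde\alpha=\frac{\log Y_n}{\log|e_2|}.
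$$

Let $\widehat\alpha=2$ if $\widetilde\alpha>2-1/K$, and $\widehat\alpha=\widetilde\alpha$ otherwise. Define

$$
\widehat\tau=\frac{\Gamma(1/\widehat\alpha)}{2K}\sum_{j=1}^K\frac{|e_j|}{Y_{n-j}^{1/\widehat\alpha}},\qquad
\mathcal L_n(x)=\prod_{j=1}^Kf_{\widehat\alpha}\biggl(\frac{Y_{n-j+1}-xY_{n-j}}{\widehat\tau\,Y_{n-j}^{1/\widehat\alpha}}\biggr),\qquad
\widehat m_n=\frac{\int_{\mathbb R}x\,\mathcal L_n(x)\,dx}{\int_{\mathbb R}\mathcal L_n(x)\,dx}. \tag{6.1}
$$

For $p\in(0,1)$, let $\mathcal I_n$ be the interval between the $p/2$ and $1-p/2$ quantiles of the density proportional to $\mathcal L_n$. If $\widehat\alpha\le1$ or one of these expressions is undefined, put $\widehat m_n=1$ and $\mathcal I_n=\mathbb R$. When $\widehat\alpha=2$, formula (6.1) is exactly the Harris estimator computed from the last $K$ steps.

The condition on the tuning sequence is

$$
K_n\to\infty,\qquad \frac{K_n\bigl(1+|\log\ell(m^n)|\bigr)}{n}\to0,\qquad \max_{j\le K_n}\Bigl|\frac{\ell(m^{n-j})}{\ell(m^n)}-1\Bigr|\to0. \tag{6.2}
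$$

For any slowly varying $\ell$, it holds for all sequences tending to infinity slowly enough. The choice $K_n=\lfloor\sqrt n\rfloor$ works whenever $\ell(y)\sim c(\log y)^d$ for some $d\in\mathbb R$. This includes every $\mu$ with finite variance, and every $\mu$ with $\bar\mu(x)\sim cx^{-\alpha}(\log x)^d$ and $1<\alpha<2$.

**6.1 Theorem.** *Assume (A1), (A2) and (6.2), and consider a regular submodel. Let $h_n\to h$ and $m_n=m+h_n/r_n$. Under $\mathbb P_{n,h_n}(\,\cdot\mid Y_n>0)$,*

$$
\bigl(\gamma(Y_n)/r_n,\ \gamma(Y_n)(\widehat m_n-m_n)\bigr)\xrightarrow{\mathcal D}(\Lambda,\zeta),
$$

*where $\Lambda$ is conditioned to be positive and is independent of $\zeta$. Moreover, the probability that $m_n\in\mathcal I_n$ tends to $1-p$. Consequently, $(\widehat m_n)$ attains both bounds (5.4) and (5.5), also with $\limsup_n$ in place of $\liminf_n$ in the definition of the risk.*

**Proof.** We first work under the unperturbed law, on $\{V>0\}$. Since $n-K\to\infty$, we have $Y_{n-j}\sim Vm^{n-j}$ uniformly in $0\le j\le K$. By (6.2) and the uniform convergence theorem for slowly varying functions,

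$$
\frac{\ell(Y_{n-j})}{\ell(m^n)}\to1,\qquad \frac{\gamma(Y_{n-j})}{\gamma(Y_n)\,\varrho^j}\to1,\qquad\text{uniformly in }0\le j\le K. \tag{6.3}
$$

*The index.* We have

$$
\frac{e_j}{s(Y_{n-j})}=X_{n,j}-\frac{\gamma(Y_{n-j})}{\gamma(Y_{n-1})}\,X_{n,1}. \tag{6.4}
$$

For $j=2$ this converges in law to $\xi_2-\varrho\xi_1$, which is almost surely non-zero. Therefore

$$
\log|e_2|=\alpha^{-1}\log Y_n+\log\ell(m^n)+O_{\mathbb P}(1).
$$

As $\log Y_n\sim n\log m$, condition (6.2) gives $K(\widetilde\alpha-\alpha)\xrightarrow{\mathbb P}0$. Hence $K(\widehat\alpha-\alpha)\xrightarrow{\mathbb P}0$. If $\alpha=2$, then $\widehat\alpha=2$ with probability tending to one.

*The scale.* Put $\tau_n^*=s(Y_n)Y_n^{-1/\widehat\alpha}$. By (6.3) and the previous step,

$$
\frac{\tau_n^*\,Y_{n-j}^{1/\widehat\alpha}}{s(Y_{n-j})}=\frac{\ell(Y_n)}{\ell(Y_{n-j})}\Bigl(\frac{Y_{n-j}}{Y_n}\Bigr)^{1/\widehat\alpha-1/\alpha}\xrightarrow{\mathbb P}1\qquad\text{uniformly in }j\le K .
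$$

By Lemma 2.1 (i), the variables $|X_{n,j}|-\mathbb E(|X_{n,j}|\mid Y_{n-j})$, taken in the order of time, are uniformly integrable martingale differences. So their average over $j\le K$ tends to $0$ in $L^1$. By the same lemma, on $\{V>0\}$ the conditional means tend to $\mathbb E|\xi|=2/\Gamma(1/\alpha)$, uniformly in $j\le K$. The absolute values of the last terms in (6.4) have sum $O_{\mathbb P}(1)$. It follows that $\widehat\tau/\tau_n^*\xrightarrow{\mathbb P}1$, and so

$$
\theta_{n,j}:=\frac{s(Y_{n-j})}{\widehat\tau\,Y_{n-j}^{1/\widehat\alpha}}\xrightarrow{\mathbb P}1\qquad\text{uniformly in }j\le K. \tag{6.5}
$$

*Moderation.* By Lemma 2.1 (i) and Markov's inequality, the probability that $(X_{n,j})_{j\le n}$ is not $A$-moderate is at most

$$
C\sum_{j\ge1}\bigl(A^{-1}j^{-2}+(j+1)^{-A}\bigr), \tag{6.6}
$$

which tends to $0$ as $A\to\infty$.

*Conclusion.* By Lemma 2.1 (ii), the statements in probability obtained so far hold on $\{Y_n>0\}$. By contiguity, they hold under $\mathbb P_{n,h_n}(\,\cdot\mid Y_n>0)$ too.

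The function $t\mapsto\mathcal L_n(m+t/\gamma(Y_n))/\mathcal L_n(m)$ is the function $Z_n$ of Lemma 4.1, with

$$
\alpha_n=\widehat\alpha,\qquad x_{n,j}=\theta_{n,j}X_{n,j},\qquad \varrho_{n,j}=\theta_{n,j}\,\gamma(Y_{n-j})/\gamma(Y_n).
$$

Apply Skorokhod's representation along subsequences, using Theorem 5.2 (ii), (6.3), (6.5) and the tightness of the moderation constants. Lemma 4.1 then shows that $Z_n$ converges in law to $Z_{\boldsymbol\xi+h\Lambda\boldsymbol\varrho}$ in $L^1((1+|t|)\,dt)$, jointly with $\gamma(Y_n)/r_n\to\Lambda$.

In the coordinate $t$, the true value $m_n$ lies at $h_n\gamma(Y_n)/r_n\to h\Lambda$. By (4.2), the scaled error converges in law to $\zeta(\boldsymbol\xi+h\Lambda\boldsymbol\varrho)-h\Lambda=\zeta$. Likewise, the normalized mass of $\mathcal L_n$ to the left of $m_n$ converges in law to $\Pi_{\boldsymbol\xi}((-\infty,0])$. This is uniform by Proposition 4.2 (ii), which gives the coverage.

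The sequence $h_n\to h$ was arbitrary, so the convergence is uniform for bounded $h$. The last claim follows, using Theorem 4.3 for (5.5). $\Box$

For comparison, here are the limits of the classical estimators in our normalization, cf. [12].

**6.2 Proposition.** *Assume (A1) and (A2). Given $Y_n>0$,*

$$
\gamma(Y_n)(m_n^H-m)\xrightarrow{\mathcal D}(m-1)^{1-1/\alpha}\xi,\qquad 
\gamma(Y_n)\Bigl(\frac{Y_n}{Y_{n-1}}-m\Bigr)\xrightarrow{\mathcal D}m^{1-1/\alpha}\xi .
$$

*For $\alpha=2$ the first limit has the law of $\zeta$. For $\alpha<2$ both limits have infinite variance.*

**Proof.** By Lemma 2.1 and the Markov property, $(X_{n,j})_j$ converges in finite dimensional laws to $\boldsymbol\xi$. The second expression is $X_{n,1}\gamma(Y_n)/\gamma(Y_{n-1})$, which gives its limit. The first equals

$$
\frac{Y_n}{Y_0+\dots+Y_{n-1}}\sum_{j=1}^n\frac{s(Y_{n-j})}{s(Y_n)}\,X_{n,j}.
$$

On $\{V>0\}$ we have $s(Y_k)/s(Y_{k+1})\to m^{-1/\alpha}$. So the weights tend to $m^{-j/\alpha}$ and are bounded by a random multiple of $m^{-j/(2\alpha)}$. In view of (6.6), the limit is $(m-1)\sum_jm^{-j/\alpha}\xi_j$, which has the stated law. $\Box$

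The estimator also behaves uniformly when the whole offspring law varies with $n$, provided that the population is large.

**6.3 Theorem.** *For each $n$ let $(\mu_n,\nu_n)$ be a model of the form (2.1), with offspring mean $m_n\to m>1$ and with bounded immigration means. In place of (A1) and (A2), suppose that for some $\alpha_n\to\alpha\in(1,2)$ and $\tau_n\to\tau>0$,*

$$
\lim_{\lambda\downarrow0}\,\sup_n\,\biggl|\frac{m_n\lambda+\log\int e^{-\lambda x}\mu_n(dx)}{(\tau_n\lambda)^{\alpha_n}}-1\biggr|=0. \tag{6.7}
$$

*Let $K_n\to\infty$, $K_n\le n$, and let $y_n\in E$ satisfy $(\log y_n)/K_n\to\infty$. Then, in the $n$-th model and given $Y_{n-K_n}=y_n$,*

$$
\tau_n^{-1}Y_n^{1-1/\alpha_n}(\widehat m_n-m_n)\xrightarrow{\mathcal D}\zeta,\qquad \mathbb P(m_n\in\mathcal I_n)\to1-p .
$$

**Proof.** Take $s(y)=\tau_n(y\vee1)^{1/\alpha_n}$ in the $n$-th model. By (6.7), the Laplace transform of $(S_y-m_ny)/s(y)$ tends to $e^{\lambda^\alpha}$ as $n,y\to\infty$. So $\mathbb Ee^{-X(y)}$ and $\mathbb E|X(y)|$ are bounded in $n$ and $y$. As in Lemma 2.1, $X(y)$ converges in law to $\xi$ and is uniformly integrable along any sequence with $n,y\to\infty$.

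Inequality (2.2) therefore holds uniformly in large $n$. It gives $Y_{n-j}/(y_nm_n^{K_n-j})\xrightarrow{\mathbb P}1$ uniformly in $0\le j\le K_n$. This yields (6.3), with $\varrho_n=m_n^{1/\alpha_n-1}$ in place of $\varrho$. By the Markov property, it also yields the convergence of $(X_{n,j})_j$ to $\boldsymbol\xi$. Further, $K_n(\widetilde\alpha-\alpha_n)=O_{\mathbb P}(K_n/\log y_n)\to0$.

The remaining steps of the proof of Theorem 6.1 now apply with $h=0$, so that contiguity is not needed. In the law of large numbers for the scale, multiply the martingale differences by $\mathbb 1_{\{Y_{n-j}\ge y_n/2\}}$. $\Box$

## 7 CBI processes and the stable CIR process

Consider a CBI process with branching mechanism $R(\lambda)=b\lambda+\psi(\lambda)$ and immigration mechanism $F$, where

$$
\psi(\lambda)=\frac{\sigma^2}2\lambda^2+\int_0^\infty(e^{-\lambda z}-1+\lambda z)\,\pi(dz),\qquad 
F(\lambda)=a\lambda+\int_0^\infty(1-e^{-\lambda z})\,\pi'(dz),
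$$

with $\int(z\wedge z^2)\,\pi(dz)+\int z\,\pi'(dz)<\infty$. Let $v_t(\lambda)$ solve $\partial_tv_t=-R(v_t)$, $v_0=\lambda$. By [18, Chapter 3], the process at integer times has the form (2.1), with $m=e^{-b}$ and

$$
\int e^{-\lambda x}\mu(dx)=e^{-v_1(\lambda)},\qquad \int e^{-\lambda x}\nu(dx)=\exp\Bigl\{-\int_0^1F(v_t(\lambda))\,dt\Bigr\}.
$$

Any other fixed sampling step reduces to this one by multiplying $R$ and $F$ by the step.

**7.1 Proposition.** *Let $a>0$ and $b<0$. Suppose that $\psi$ is regularly varying at $0$ with index $\alpha\in(1,2]$, and that $|\operatorname{Re}\psi(i\theta)|\ge c|\theta|^{d}$ for some $d>1$ and all large $|\theta|$. Then (A1) and (A2) hold. Moreover, varying $b$ with $\psi$ and $F$ fixed gives a regular submodel, parametrized by the change $\varepsilon$ of $e^{-b}$.*

The condition at infinity holds, for example, whenever $\sigma>0$.

**Proof.** *Attraction.* As $\lambda\downarrow0$, $v_t(\lambda)\sim m^t\lambda$ uniformly in $t\le1$. Variation of constants gives

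$$
m\lambda-v_1(\lambda)=\int_0^1m^{1-t}\psi(v_t(\lambda))\,dt\sim\frac{m^\alpha-m}{(\alpha-1)\log m}\,\psi(\lambda). \tag{7.1}
$$

Choose $s(y)$ so that the left hand side, at $\lambda=1/s(y)$, is equivalent to $1/y$. Then the Laplace transform of $(S_y-my)/s(y)$ tends to $e^{\lambda^\alpha}$. The mean of $\nu$ is $F'(0)\int_0^1m^t\,dt$. This proves (A1) and (R1).

*Continuity in total variation.* Since $1-\cos x\le C(e^{-x}-1+x)$ for $x\ge0$, we have $\psi(\lambda)\ge c\lambda^d$ for large $\lambda$. So Grey's condition holds. By [18, Chapter 3], for $t>0$ there is a finite measure $l_t$ on $(0,\infty)$, of total mass $\bar v_t$, such that

$$
v_t(\lambda)=\int(1-e^{-\lambda z})\,l_t(dz),\qquad \int_{\bar v_t}^\infty\frac{d\lambda}{R(\lambda)}=t .
$$

Thus $\bar v_t$ is continuous in $(b,t)$. Also $\bar v_t\ge c/t$ for small $t$, because $R(\lambda)=O(\lambda^2)$ at infinity.

The flow identity $R(\lambda)\,\partial_\lambda v_t(\lambda)=R(v_t(\lambda))$ extends to $\operatorname{Re}\lambda\ge0$, and there $|v_t(\lambda)|\le2\bar v_t$. Hence the Fourier transform of the finite measure $z\,l_t(dz)$ is $O(|\theta|^{-d})$, locally uniformly in $(b,t)$. This measure is weakly continuous in $(b,t)$, because its Laplace transform $\exp\{-\int_0^tR'(v_u(\lambda))\,du\}$ is continuous in $(b,t)$. By Fourier inversion, $l_t$ has a density which is continuous in $(b,t,z)$. By Scheffé's lemma, $l_t$ is continuous in $(b,t)$ in total variation.

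The law $\mu$ is compound Poisson with Lévy measure $l_1$. So it is continuous in $b$ in total variation, and it has a non-zero absolutely continuous part.

For $\eta\in(0,1)$, the law $\nu$ has as a convolution factor the compound Poisson law with Lévy measure $a\int_\eta^1l_t\,dt$. In particular $\nu$ has unbounded support, and (A2) holds. This factor is continuous in $b$ in total variation. It is absolutely continuous apart from an atom of mass $\exp\{-a\int_\eta^1\bar v_t\,dt\}$, which tends to $0$ with $\eta$. The complementary factor of $Q(y)$ is weakly continuous in $b$. So Lemma A.3 gives (R2).

*Condition (R3).* By the comparison theorem of [9, Section 2], $\mu$ is stochastically decreasing in $b$. Therefore $(\bar\mu_\varepsilon-\bar\mu)/\varepsilon$ is a probability density on $\mathbb R_+$, and $d_W(\mu_\varepsilon,\mu)=|\varepsilon|$. As $\varepsilon\to0$, the Laplace transform of this density tends to

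$$
-\frac{e^{-v_1(\lambda)}\,\partial_bv_1(\lambda)}{m\lambda}
=\frac{e^{-v_1(\lambda)}}{m\lambda}\int_0^1v_t(\lambda)\exp\Bigl\{-\int_t^1R'(v_u(\lambda))\,du\Bigr\}\,dt .
$$

The right hand side tends to $1$ as $\lambda\downarrow0$. Hence these densities are tight as $\varepsilon\to0$, which is (R3). $\Box$

For (1.1) we have $\psi(\lambda)=\frac{\sigma^2}2\lambda^2+\frac{\delta^\alpha}\alpha\lambda^\alpha$ and $F(\lambda)=a\lambda$, see [2, Section 2]. So Proposition 7.1 applies. By (7.1), $s(y)\sim\tau y^{1/\alpha}$ with

$$
\tau=\delta\biggl(\frac{e^{-\alpha b}-e^{-b}}{\alpha(\alpha-1)|b|}\biggr)^{1/\alpha}.
$$

**7.2 Theorem.** *Let $Y$ solve (1.1) with $a,\delta>0$, $\sigma\ge0$, $\alpha\in(1,2)$ and $b<0$. Take $K_n=\lfloor\sqrt n\rfloor$ in (6.1), and put $\widehat b_n=-\log(\widehat m_n\vee1)$.*

*(i) With $V=\lim_n e^{bn}Y_n>0$ and $\zeta$ independent of $V$,*

$$
e^{-(1-1/\alpha)bn}(\widehat b_n-b)\xrightarrow{\mathcal D}-\tau e^bV^{1/\alpha-1}\zeta,\qquad 
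\frac{Y_n^{1-1/\alpha}}{\tau e^b}(\widehat b_n-b)\xrightarrow{\mathcal D}-\zeta .
$$

*(ii) With the random scaling in (i), every estimator of $b$ based on $Y_0,\dots,Y_n$ obeys the local minimax bounds (5.4) and (5.5), even if it uses the values of $a,\sigma,\delta,\alpha$. Here $\beta=\alpha^2/(2(\alpha-1)|b|)$. The estimator $\widehat b_n$ uses none of these values and attains both bounds.*

*(iii) We have $\mathbb P(e^{-b}\in\mathcal I_n\mid Y_{n-K_n}=y)\to1-p$, uniformly in $y\ge\exp(n^{2/3})$ and in $(a,b,\sigma,\delta,\alpha)$ in compact subsets of the stated parameter range.*

**Proof.** Part (i) and the attainment in (ii) follow from Theorem 6.1 by the delta method.

The local parameter values are $b_{n,h}=-\log(m+h/r_n)=b-h/(mr_n)+O(r_n^{-2})$. Given an estimator $b_n^*$, put $T_n=m-m(b_n^*-b)$. Then, uniformly for bounded $h$,

$$
\gamma(Y_n)(T_n-m-h/r_n)=-m\gamma(Y_n)(b_n^*-b_{n,h})+o_{\mathbb P}(1).
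$$

Losses are uniformly continuous, so Theorem 5.3 gives the lower bounds.

Finally, $v_t(\lambda)=m^t\lambda(1+O(\lambda^{\alpha-1}))$ uniformly in $t\le1$ and on compact parameter sets. So the equivalence in (7.1) is uniform, and (6.7) holds along every convergent sequence of parameters. Theorem 6.3 gives (iii). $\Box$

## Appendix

## A Stable densities and local limit theorems

The first statement is contained in Zolotarev [22, Chapter 2]. For the uniformity in $\alpha$ see also [4, Section 3].

**A.1 Theorem.** *The function $f_\alpha(x)$ is positive and continuous on $(1,2]\times\mathbb R$, and smooth in $x$. Moreover, $f_\alpha'\in L^1$ and $\mathbb E|\xi|=2/\Gamma(1/\alpha)$. For $\alpha<2$, $x^{1+\alpha}f_\alpha(x)$ has a finite positive limit as $x\to+\infty$. For $\alpha$ in a compact subset of $(1,2)$, there are $C,q>0$ such that for all $x\in\mathbb R$*

$$
f_\alpha(x)\le\frac C{1+|x|},\qquad |\log f_\alpha(x)|+\frac{|f_\alpha'(x)|}{f_\alpha(x)}\le C\bigl(1+x^-+\log(1+|x|)\bigr)^q. \tag{A.1}
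$$

The first part of the next statement follows from Feller [10, Section XVII.5]. The second is the local limit theorem in total variation, see Ibragimov and Linnik [16, Sections 4.2 and 4.4].

**A.2 Theorem.** *Under (A1),*

$$
\sup_{y\ge0}\ y\int\Bigl(\frac{(x-m)^2}{s(y)^2}\wedge\frac{|x-m|}{s(y)}\Bigr)\mu(dx)<\infty .
$$

*If, in addition, $\mu$ lives on $\mathbb Z_+$ and has maximal span one, or $\mu$ has a non-zero absolutely continuous part, then (3.1) holds.*

**A.3 Lemma.** *Let the probability measures $\kappa_n$ converge weakly to $\kappa$. Let the finite measures $\kappa_n'$ converge in total variation to an absolutely continuous measure $\kappa'$. Then $\|\kappa_n*\kappa_n'-\kappa*\kappa'\|\to0$.*

**Proof.** By approximation in norm, we may suppose that $\kappa_n'=\kappa'$ has a continuous density with compact support. Then the densities of $\kappa_n*\kappa'$ converge pointwise, and Scheffé's lemma applies. $\Box$

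## References

[1] M. Barczy, Stable convergence of conditional least squares estimators for supercritical continuous state and continuous time branching processes with immigration. arXiv:2207.14056.

[2] M. Barczy, M. Ben Alaya, A. Kebaier and G. Pap, Asymptotic properties of maximum likelihood estimator for the growth rate of a stable CIR process based on continuous time observations. arXiv:1711.02140.

[3] I. V. Basawa and D. J. Scott, *Asymptotic Optimal Inference for Non-ergodic Models*. Springer, 1983.

[4] E. Bayraktar and E. Clément, Estimation of a pure-jump stable Cox–Ingersoll–Ross process. arXiv:2304.02386.

[5] E. Bayraktar and E. Clément, Volatility and jump activity estimation in a stable Cox–Ingersoll–Ross model. arXiv:2407.21411.

[6] M. Ben Alaya, A. Kebaier, G. Pap and N. K. Tran, Local asymptotic properties for the growth rate of a jump-type CIR process. arXiv:1903.00358.

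[7] N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation*. Cambridge University Press, 1987.

[8] P. Braunsteins, S. Hautphenne and J. Kerlidis, Existence and non-existence of consistent estimators in supercritical controlled branching processes. arXiv:2504.03389.

[9] D. A. Dawson and Z. Li, Stochastic equations, flows and measure-valued processes. *Ann. Probab.* 40 (2012), 813–857.

[10] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

[11] T. E. Harris, Branching processes. *Ann. Math. Statist.* 19 (1948), 474–494.

[12] C. C. Heyde, Some central limit analogues for supercritical Galton–Watson processes. *J. Appl. Probab.* 8 (1971), 52–59.

[13] C. C. Heyde, Remarks on efficiency in estimation for branching processes. *Biometrika* 62 (1975), 49–55.

[14] J. Huang, C. Ma and C. Zhu, Estimation for discretely observed continuous state branching processes with immigration. *Statist. Probab. Lett.* 81 (2011), 1104–1111.

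[15] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[16] I. A. Ibragimov and Yu. V. Linnik, *Independent and Stationary Sequences of Random Variables*. Wolters-Noordhoff, 1971.

[17] H. L. Koul and G. Ch. Pflug, Weakly adaptive estimators in explosive autoregression. *Ann. Statist.* 18 (1990), 939–960.

[18] Z. Li, *Measure-Valued Branching Markov Processes*. Springer, 2011.

[19] Z. Li and C. Ma, Asymptotic properties of estimators in a stable Cox–Ingersoll–Ross model. *Stochastic Process. Appl.* 125 (2015), 3196–3233.

[20] R. Lockhart, On the non-existence of consistent estimates in Galton–Watson processes. *J. Appl. Probab.* 19 (1982), 842–846.

[21] E. J. G. Pitman, The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* 30 (1939), 391–421.

[22] V. M. Zolotarev, *One-dimensional Stable Distributions*. American Mathematical Society, 1986.
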